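\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tight Limits on Recovery from Compact Backups When Offloading and Processing Servers Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies failure recovery for deadline-constrained task offloading in Mobile Edge Computing (MEC). The framework of Gao, Gao, Yuhas, and Easwaran recovers by solving the offloading problem again from the full input. We determine how much utility can instead be recovered from a backup of near-linear size, assuming that a failure affects only the tasks offloaded to or processed on a failed server. Let $\varphi$ be the utility-carrying capacity that fails, divided by the post-failure optimum. With unrestricted preparation time, the best worst-case fraction of that optimum is $(2-\varphi)/(2+\varphi)$ with task forwarding, for $\varphi\le2$, and $1/(1+\varphi)$ without it. A constant number of stored schedules comes arbitrarily close to these fractions, for arbitrary resource demands. No data structure of $N^{1+o(1/\log\log N)}$ bits for $N$ tasks exceeds them by a constant. With forwarding, the hard inputs use many hardware types. For small demands, we also determine the best fraction when the backup must be prepared in one scan of the requests. It is $\max_{0\le\lambda\le1}\{(1+\varphi)\tanh(\lambda/2)-\lambda\varphi\}$, which vanishes already at $\varphi=1$.
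\end{abstract}

\section{Introduction}

In MEC, a device uploads a task to a nearby Edge Server (ES), which may forward it over a backhaul network to a second ES for processing. Forwarding gives the scheduler more choices. It also makes a task depend on two ESs, either of which may fail.

Recently, Gao \emph{et al.}~\cite{gao} formulated the scheduling problem as an integer program $\mathbf P$ and gave a linear-time $\frac1{10}$-approximation algorithm, $\mathtt{FastSA}$. After a failure, their framework stops all services, elects a scheduler, and solves $\mathbf P$ again. This retains the approximation guarantee, but the new scheduler needs every option of every task. A natural improvement would be to replicate a small backup in advance, such as a few options per task, and to recover from the backup alone.

In this paper, we determine how far this improvement can go. Let $\OPT$ be the optimum after a failure, let $f$ be the utility-carrying capacity of the failed components, and let $\varphi=f/\OPT$. Storing one optimal schedule recovers a fraction $1-\varphi$ of $\OPT$. We show that the best possible fractions are given by
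\begin{align}
g_k(\varphi)&=\Bigl(1-\frac{k\varphi}{k+\varphi}\Bigr)^+,\label{eq:gk}\\
g_{\rm scan}(\varphi)&=\max_{0\le\lambda\le1}\bigl\{(1+\varphi)\tanh(\lambda/2)-\lambda\varphi\bigr\},\label{eq:gs}
\end{align}
where $x^+=\max\{x,0\}$, with $k=2$ under forwarding and $k=1$ otherwise. Tightness is proved for failures that affect only the offloading and processing ends of a route. Our contributions are as follows.

\begin{itemize}
\item We prove that no backup of near-linear size, however it is encoded or computed, guarantees more than $g_2$ with forwarding or $g_1$ without it (Theorem~\ref{thm:lb}). For example, with forwarding, a quarter of the ESs may fail so that almost all tasks remain servable, yet only about half can be recovered. The forwarding instances give each processing ES its own hardware type.
\item We attain these bounds, up to any fixed error, with a constant number of stored schedules (Theorem~\ref{thm:alg}). Demands and utilities are arbitrary. An exact solver for $\mathbf P$ gives $g_k$, and a $\rho$-approximation algorithm such as $\mathtt{FastSA}$ gives $\rho g_k$.
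\item For forwarding with small demands, we show that $g_{\rm scan}$ is the exact limit when the requests are read only once with near-linear memory (Theorems~\ref{thm:scan} and~\ref{thm:scanlb}). Reading the requests only once thus halves the amount of failure under which a positive fraction can be guaranteed.
\end{itemize}

\section{Related Works}

Without failures, $\mathbf P$ is a form of coupled placement~\cite{kmrt}. It is also a case of bipartite demand matching with a matroid constraint, for which Ahmadian and Friggstad~\cite{af} gave a polynomial-time $\frac17$-approximation. These algorithms read the full input, and any of them can serve as our subroutine.

The closest work on compact summaries is by Goel, Kapralov, and Khanna~\cite{gkk}. They proved tight one-way communication bounds of $\frac23$ for bipartite matching, and $\frac34$ when the two parties share only one side of the graph. If a failure is simulated by a pendant edge, their lower bounds correspond to the two points $g_2(2)=0$ and $g_1(1)=\frac12$. We obtain the entire curves, with matching algorithms for arbitrary utilities and demands. Assadi and Bernstein~\cite{ab} studied sparse subgraphs that preserve matchings under edge failures. Dughmi \emph{et al.}~\cite{dkp} studied packing problems whose elements fail independently. In our setting, the failures hit resources and are adversarial.

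For a single scan, Kapralov~\cite{kap} proved the limit $1-1/e$ for bipartite matching under vertex arrivals. Assadi, Jiang, and Xiang~\cite{ajx1,ajx2} proved the limit $\frac12$ under edge arrivals. The value $g_{\rm scan}(0)=\frac{e-1}{e+1}$ is the constant that Borst, Kashaev, and Koh~\cite{bkk} found for irrevocable, unweighted, fractional online matching in $3$-uniform hypergraphs. These results do not give a trade-off with failures.

We borrow several techniques. The nearly orthogonal directions in Section~\ref{sec:lb} come from~\cite{fln,gkk,kap}. The expansion of a constant-size pattern, with one block per stage, follows~\cite{ajx1}. The idea of pairing delayed random walks at their maxima is from~\cite{ajx2}. Our first algorithm uses Blackwell's approachability argument~\cite{black}. Our second combines local-ratio residuals~\cite{ps,hs} with exponential prices on utility levels~\cite{fkmmp,tu,bkk}.

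\section{System Model and Problem Formulation}

There are $N$ tasks and $M$ ESs. Each ES has two \emph{resources}: an integer number of bandwidth units and an integer number of computing units. A task's request specifies its accessible ESs, its candidate inference models, and its timing parameters.

A \emph{service instance} $\ell$ of a task fixes an offload-ES, a process-ES, a model, and the two allocations. Its uploading, forwarding, processing, and return times must sum to at most the deadline. Processing time depends on the model, the hardware type, and the allocation~\cite{gao}. Let $\mathcal L$ be the set of all service instances.

Instance $\ell$ has a utility $u(\ell)$, scaled to be a positive integer. It takes a share $s_{\ell v}\in(0,1]$ of each of its two resources $v$. A \emph{schedule} contains at most one instance per task and takes a total share of at most $1$ of each resource. Problem $\mathbf P$ asks for a schedule of maximum utility. An input is \emph{$\alpha$-light} if shares are limited to $\alpha$.

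\textit{Failure Model.} Each instance depends on a set $V(\ell)$ of at most $k$ \emph{components} and becomes void if one of them fails. For a schedule $S$, let $u_v(S)$ be the total utility of its instances that depend on $v$. Each component has a given \emph{worth} $w_v$, with $u_v(S)\le w_v$ for all schedules $S$. We consider two settings.

\begin{itemize}
\item \emph{Forwarding} ($k=2$). The components are the resources, and $V(\ell)$ consists of the two resources of $\ell$. An ES failure removes both resources of that ES. Here we require $u(\ell)\le s_{\ell v}w_v$ for $v\in V(\ell)$, which implies $u_v(S)\le w_v$.
\item \emph{No forwarding} ($k=1$). Each task is processed on its offload-ES, and the components are the ESs.
\end{itemize}

The first setting describes ES failures when forwarding uses a single hop, or when failures leave the routers working. Link and relay failures can be modeled by attaching a route to each instance and increasing $k$. Theorem~\ref{thm:alg} covers that case, but we do not claim that it is tight there.

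For a set $F$ of failed components, let $f=\sum_{v\in F}w_v$. Let $\OPT$ be the largest utility of a schedule with no void instance. We assume $\OPT>0$ and write $\varphi=f/\OPT$.

\begin{definition}[Backup Scheme]
A scheme of size $s$ consists of a builder and a restorer, which may share randomness. The builder reads the input and writes $s$ bits. The restorer receives these bits and $F$, and must output a schedule with no void instance. Both know $N$, the ESs, the backhaul network, and the table of processing times at no cost. In a \emph{one-scan} scheme, the builder reads the requests one at a time and keeps only $s$ bits between requests.
\end{definition}

\section{Backup Assignment Algorithms}

In this section, we first present an algorithm that may read the input repeatedly. We then present a one-scan algorithm for light inputs.

\subsection{A Constant Number of Backup Schedules}

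Let $\mathtt A$ be a $\rho$-approximation algorithm for $\mathbf P$ that accepts any list of instances with any positive utilities. The analysis of $\mathtt{FastSA}$ in~\cite{gao} applies to such lists, with $\rho=\frac1{10}$.

Algorithm~\ref{alg:backup} calls $\mathtt A$ with discounted utilities. The counter $X_v$ measures the loss suffered if $v$ fails. The counter $Y_v$ measures the loss caused by avoiding $v$ if it survives. The discount $p_v$ balances the two. Components of worth zero are unused and are ignored.

\begin{algorithm}[t]
\caption{$\mathtt{Backup}(a,K)$, where $a\in[0,1]$}\label{alg:backup}
$X_v\leftarrow0$ and $Y_v\leftarrow0$ for all $v$\;
\For{$t\leftarrow1$ \KwTo $K$}{
$p_v\leftarrow X_v^+/(X_v^++Y_v^+)$ for all $v$, with $0/0=0$\;
$\tilde u(\ell)\leftarrow u(\ell)\bigl(1-\sum_{v\in V(\ell)}p_v\bigr)$ for all $\ell$\;
Run $\mathtt A$ with utilities $\tilde u$ on the instances with $\tilde u(\ell)>0$, and store its output $S_t$\;
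\ForEach{component $v$}{
$x_v\leftarrow u_v(S_t)/w_v$\;
$X_v\leftarrow X_v+(1-p_v)x_v-\rho(1-a)^2$\;
$Y_v\leftarrow Y_v+p_v(\rho-x_v)-\rho a^2$\;
}}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that each instance depends on at most $k$ components, and let $\varepsilon\in(0,1)$. With $\mathcal O(\varepsilon^{-5/2})$ calls to $\mathtt A$, one can compute as many schedules with the following property. For every $F$, one of them, after its void instances are deleted, has utility at least
\[
\rho\,g_k(\varphi)\OPT-\varepsilon(k\OPT+f).
\]
\end{theorem}

\begin{proof}
We first bound the counters of one component and omit its subscript. Their increments $\Delta X,\Delta Y$ in a round lie in $[-1,1]$. The terms containing $x$ cancel in
\begin{align*}
&p\,\Delta X+(1-p)\Delta Y\\
&\quad=\rho\bigl[p(1-p)-p(1-a)^2-(1-p)a^2\bigr]\\
&\quad=-\rho(p-a)^2.
\end{align*}
By the choice of $p$, this gives $X^+\Delta X+Y^+\Delta Y\le0$. Also, $((X+\Delta X)^+)^2\le(X^++\Delta X)^2$, and likewise for $Y$. Hence $(X^+)^2+(Y^+)^2$ grows by at most $2$ per round, and at the end
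\begin{equation}\label{eq:counter}
X_v\le\sqrt{2K},\qquad Y_v\le\sqrt{2K}.
\end{equation}

Now fix $F$ and an optimal post-failure schedule $S^*$. Subsets of schedules are schedules, so in round $t$,
\[
\tilde u(S_t)\ge\rho\,\tilde u(S^*)=\rho\OPT-\rho\sum_{v\notin F}p_vu_v(S^*).
\]
The surviving utility of $S_t$ is at least $u(S_t)-\sum_{v\in F}w_vx_v$, which equals
\[
\tilde u(S_t)+\sum_{v\notin F}w_vp_vx_v-\sum_{v\in F}w_v(1-p_v)x_v.
\]
Since $w_v\ge u_v(S^*)$, this is at least
\[
\rho\OPT-\sum_{v\notin F}u_v(S^*)p_v(\rho-x_v)-\sum_{v\in F}w_v(1-p_v)x_v.
\]
Average over the rounds, and use \eqref{eq:counter} and $\sum_vu_v(S^*)\le k\OPT$. Some $S_t$ retains at least
\[
\rho\bigl[(1-ka^2)\OPT-(1-a)^2f\bigr]-\sqrt{2/K}\,(k\OPT+f).
\]
With $a^*=\varphi/(k+\varphi)$, the bracket equals
\[
(1-ka^*)\OPT-(a-a^*)^2(k\OPT+f).
\]
Run the algorithm with $K=\lceil8/\varepsilon^2\rceil$ for every multiple $a\in[0,1]$ of $1/\lceil\varepsilon^{-1/2}\rceil$. One run has $(a-a^*)^2\le\varepsilon/4$, which proves the claim if $ka^*\le1$. Otherwise $g_k(\varphi)=0$ and there is nothing to prove.
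\end{proof}

For $k=2$, the bound matters only when $\varphi\le2$, where the error is at most $4\varepsilon\OPT$. The restorer merely evaluates the stored schedules and selects the best.

\subsection{One-Scan Backup for Light Inputs}

We now work in the forwarding setting. Fix an integer $Q$, and let $\eta=1/Q$ and $\lambda\in(0,1]$. Each resource $v$ keeps a load $\xi_v(h)$ for every level $h>0$, initially zero. A level is \emph{full} if its load is at least $\lambda$. Let $\theta_v$ be the total length of the full levels. Define
\[
\psi(\xi)=\frac{e^\xi-1}{e^\lambda-1},\qquad \pi_v=\int_0^\infty\psi(\xi_v(h))\,dh.
\]
We call $\pi_v$ the \emph{price} of $v$. The \emph{surplus} of an instance is $\sigma(\ell)=u(\ell)-\sum_{v\in V(\ell)}s_{\ell v}\pi_v$.

\begin{algorithm}[t]
\caption{$\mathtt{ScanBackup}(\lambda,Q)$, on the request of a task}\label{alg:scan}
\For{$t\leftarrow1$ \KwTo $Q$}{
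For each instance $\ell$ of the task, compute an estimate in $[\sigma(\ell)-\eta/N,\sigma(\ell)]$\;
\lIf{no estimate is positive}{stop}
Store an instance $\ell$ with the largest estimate\;
$r\leftarrow u(\ell)-\sum_{v\in V(\ell)}s_{\ell v}\theta_v$\;
\ForEach{$v\in V(\ell)$}{
Round $r/s_{\ell v}$ down to a multiple $l_v$ of $\eta/N$\;
Add $\eta s_{\ell v}$ to $\xi_v$ on $(\theta_v,\theta_v+l_v]$\;
}}
\end{algorithm}

The builder runs Algorithm~\ref{alg:scan} in parallel for $\lambda=\eta,2\eta,\ldots,1$. The restorer applies the following case of~\cite[Theorem~1]{af} to the surviving stored instances: if all shares are at most $\alpha$, a schedule within a factor $1+\mathcal O(\alpha^{1/3})$ of the Linear Programming (LP) relaxation can be found in polynomial time.

\begin{theorem}\label{thm:scan}
In the forwarding setting with $\alpha$-light inputs, this deterministic one-scan scheme stores $\mathcal O(Q^2N+QM)$ numbers of logarithmic length. For every $F$, it recovers at least
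\[
g_{\rm scan}(\varphi)\OPT-\mathcal O(1/Q+\alpha^{1/3})(\OPT+f).
\]
\end{theorem}

\begin{proof}
Fix $\lambda$ and put $\tau=\tanh(\lambda/2)$. Call an iteration that stores an instance a \emph{step}. Since $\pi_v\ge\theta_v$, each step has $r\ge\sigma(\ell)>0$. By induction, the full levels form the interval $(0,\theta_v]$, the load is non-increasing beyond $\theta_v$, and $\xi_v<\lambda+\eta$. The load vanishes beyond $w_v$, because $\theta_v+r/s_{\ell v}\le u(\ell)/s_{\ell v}\le w_v$.

Each step adds at most one breakpoint to each of two load functions. Breakpoints are multiples of $\eta/N$, and loads are multiples of $\eta$ divided by a capacity. This gives the storage bound, with bit lengths logarithmic in $Q$, the input size, the utilities, and the capacities.

\textbf{Prices bound the optimum.} Let $y_i$ be $\eta$ times the sum of the surpluses of the instances chosen for task $i$, each taken at the time of its choice. Prices only increase. Whether the loop stops early or makes all $Q$ steps, every instance of task $i$ therefore has final surplus at most $y_i+\eta/N$. Summing over an optimal post-failure schedule gives
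\begin{equation}\label{eq:dual}
\OPT\le\sum_iy_i+\sum_{v\notin F}\pi_v+\eta.
\end{equation}

\textbf{Residuals bound the prices.} We have
\[
\psi(\xi+\eta s)-\psi(\xi)=(e^{\eta s}-1)\Bigl(\psi(\xi)+\frac1{e^\lambda-1}\Bigr),
\]
and $e^{\eta s}-1\le s\eta e^\eta$ for $s\le1$. The full levels contribute at least $\theta_v$ to $\pi_v$. A step thus raises $\pi_v$ by at most
\[
\eta e^\eta\Bigl[s_{\ell v}(\pi_v-\theta_v)+\frac r{e^\lambda-1}\Bigr].
\]
It also raises $y_i$ by $\eta\sigma(\ell)$. Now $\sigma(\ell)+\sum_vs_{\ell v}(\pi_v-\theta_v)=r$ and $1+2/(e^\lambda-1)=1/\tau$. Hence, if $G$ is the sum of $\eta r$ over all steps,
\begin{equation}\label{eq:gain}
G\ge e^{-\eta}\tau\Bigl(\sum_iy_i+\sum_v\pi_v\Bigr).
\end{equation}

\textbf{Surviving instances bound the residuals.} Let $\Lambda$ be the LP optimum over the surviving stored instances. Take an optimal dual solution $(y^*,\pi^*)$, so that $\Lambda=\sum_iy_i^*+\sum_{v\notin F}\pi_v^*$. Set $\pi_v^*=w_v$ for $v\in F$. Every stored instance of task $i$, void or not, then satisfies $y_i^*+\sum_vs_{\ell v}\pi_v^*\ge u(\ell)$.

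Consider $\Phi=\sum_v\int_0^{\pi_v^*}\xi_v(h)\,dh$. A step raises $\Phi$ by at least
\begin{align*}
&\eta\sum_{v\in V(\ell)}\Bigl(\min\{r,\,s_{\ell v}(\pi_v^*-\theta_v)^+\}-\frac\eta N\Bigr)\\
&\qquad\ge\eta\,(r-y_i^*-2\eta/N).
\end{align*}
Each task makes at most $Q$ steps, so $G\le\sum_iy_i^*+\Phi+2\eta$. Using $\xi_v\le1+\eta$ for $v\notin F$, we get
\begin{equation}\label{eq:cert}
G\le(1+\eta)\Lambda+\sum_{v\in F}\int_0^{w_v}\xi_v(h)\,dh+2\eta.
\end{equation}

The function $e^{-\eta}\tau\psi(\xi)-\xi$ decreases on $[0,\lambda]$, since $\tau\psi'(\xi)=e^\xi/(e^\lambda+1)<1$ there. On $[0,\lambda+\eta]$, it is therefore at least $e^{-\eta}\tau-\lambda-\eta$. Combining \eqref{eq:dual}--\eqref{eq:cert} yields
\[
(1+\eta)\Lambda\ge e^{-\eta}\tau(\OPT+f)-(\lambda+\eta)f-3\eta.
\]
As $\OPT\ge1$, it follows that
\[
\Lambda\ge\tau(\OPT+f)-\lambda f-\mathcal O(\eta)(\OPT+f).
\]
Restricting $\lambda$ in \eqref{eq:gs} to the grid costs at most $\eta(\OPT+f)$. The rounding theorem completes the proof.
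\end{proof}

\section{Lower Bound Framework}\label{sec:lb}

This section shows that neither guarantee can be improved. We first turn a finite pattern into hard MEC instances, and then give one pattern for each bound.

\begin{definition}[Hard Pair]
A pair $(\varphi,\gamma)$ is \emph{hard} for a class of schemes if the following holds for all $\varepsilon,\alpha>0$. There are $c>0$ and arbitrarily large $N$, each with a distribution of $\alpha$-light inputs and ES failures, having $N$ tasks, unit utilities, and $\mathcal O(N)$ ESs. For every scheme in the class of size at most $N^{1+c/\log\log N}$, with probability at least $1-\varepsilon$,
\[
\OPT\ge(1-\varepsilon)N,\qquad f\le(\varphi+\varepsilon)N,
\]
and the restorer does not output a valid schedule with more than $(\gamma+\varepsilon)N$ tasks.
\end{definition}

Hardness is preserved under limits and under increases of either coordinate. No restriction is placed on running time.

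\subsection{From Patterns to MEC Instances}

Fix $k\in\{1,2\}$ \emph{sides}, a base $q$, and a number $R$ of \emph{stages}, and let $W=q^R$. A \emph{word} $\omega\in\mathbb Z_W$ has base-$q$ digits $\omega_1,\ldots,\omega_R$, with the least significant first. Each side has its own finite set of \emph{kinds}. A \emph{profile} is a kind together with a word.

\begin{definition}[Pattern]
A pattern gives each profile $x$ a price $p(x)\in[0,1]$ and marks some profiles as failed. It also specifies an integer $\mu$ and a nonempty multiset $\mathcal T$ of tuples $(t;x_1,\ldots,x_k)$. Here $0\le t<R$, each $x_j$ is a non-failed profile of side $j$, and each profile occurs in at most $\mu$ tuples.
\end{definition}

For a tuple and $0\le\zeta<q^{R-t}$, let $x_j[\zeta]$ be the profile that keeps the kind and first $t$ digits of $x_j$ and takes its other digits from $\zeta$. The \emph{deficit} of the tuple is the average over $\zeta$ of $(1-\sum_jp(x_j[\zeta]))^+$. The parameters of the pattern are
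\begin{align}
\hat\varphi&=\frac{\mu\cdot\#\{\text{failed profiles}\}}{|\mathcal T|},\label{eq:phi}\\
\hat\gamma&=\frac{\text{total deficit}+\mu\sum_{x\text{ not failed}}p(x)}{|\mathcal T|}.\label{eq:gamma}
\end{align}

\begin{proposition}\label{prop:lift}
For every pattern, $(\hat\varphi,\hat\gamma)$ is hard for one-scan schemes, with forwarding if $k=2$ and without it if $k=1$. If $R=1$, it is hard for all schemes.
\end{proposition}

\begin{proof}
By repeating all tuples equally often, we may assume $\mu W\ge1/\alpha$. Let $\delta>0$ be small in terms of $\varepsilon$ and the pattern, and let $D$ tend to infinity.

\textbf{Directions.} Hoeffding's inequality and a union bound give $\Delta=2^{\Omega(D)}$ vectors $\mathbf v_d\in\{-1,1\}^D$ such that $|\langle\mathbf v_d,\mathbf v_{d'}\rangle|\le\delta D/W$ for $d\ne d'$. Let $Z=\mathbb Z_{WD}^D$. For $z\in Z$, write
\[
\langle\mathbf v_d,z\rangle\bmod WD=D\cdot L_d(z)+r,\qquad0\le r<D.
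\]
Call $z$ \emph{$d$-safe} if $\delta D\le r<(1-\delta)D$. For uniform $z$, the left side is uniform, so at most a $3\delta$ fraction of the points are not $d$-safe. For integers $|b|<W$:
\begin{itemize}
\item[(a)] $L_d(z+b\mathbf v_d)\equiv L_d(z)+b\pmod W$;
\item[(b)] if $z$ is $d$-safe and $d'\ne d$, then $L_d(z+b\mathbf v_{d'})=L_d(z)$.
\end{itemize}

\textbf{Servers.} Create an ES $(\kappa,o,\mathbf z)$ for every kind $\kappa$, offset $o\in\mathbb Z_W$, and $\mathbf z=(z_0,\ldots,z_{R-1})\in Z^R$. It has $\mu W$ units of each resource. Draw hidden directions $d_0,\ldots,d_{R-1}$ independently and uniformly. The profile of the ES has kind $\kappa$ and word
\[
o+\sum_{r=0}^{R-1}q^rL_{d_r}(z_r)\pmod W.
\]
Exactly $|Z|^R$ ESs have each profile. An ES fails if its profile is marked as failed.

\textbf{Tasks.} Create a task for each tuple $(t;x_1,\ldots,x_k)$, each $\mathbf z\in Z^R$, and each $n\in\mathbb Z_W$. Thus $N=|\mathcal T|W|Z|^R$. Write $x_j=(\kappa_j,\omega^j)$. The task's \emph{home} on side $j$ is the ES $(\kappa_j,o_j,\mathbf z)$, where
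\begin{equation}\label{eq:offset}
o_j\equiv(\omega^j\bmod q^t)+q^tn-\sum_{r<t}q^rL_{d_r}(z_r)\pmod W.
\end{equation}
The homes have profiles $x_j[\zeta]$ for a common $\zeta$. As $n$ varies, $\zeta$ takes every value equally often.

For each task $i$ and direction $d$, draw an independent bit $e_{i,d}$ that equals $1$ with probability $1-\delta$. On each side, the task may use the ESs obtained from its home by adding $b\mathbf v_d$ to block $z_t$, where $0\le b<W$ and $e_{i,d}=1$. Requests arrive in increasing order of their stage $t$. A request of stage $t$ depends only on its own bits and on $d_0,\ldots,d_{t-1}$.

These options fit the timing model of~\cite{gao}. Let the deadline be $4$. Uploading with one bandwidth unit, crossing one link, and returning the result each take time $1$. For $k=1$, use one model with processing time $1$, and make the allowed ESs accessible.

For $k=2$, link every ES of side $1$ to every ES of side $2$. Give each ES of side $2$ its own hardware type and its own model, which takes time $1$ there and time $5$ elsewhere. A task can access its allowed ESs of side $1$. Its candidate models are those of its allowed ESs of side $2$.

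All utilities are $1$, and one unit of each required resource is necessary and sufficient. Each ES therefore serves at most $\mu W$ tasks. Its worth is $\mu W$; for $k=2$, its unused resource has worth zero. Hence $f=\hat\varphi N$. The number of ESs and their total capacity are $\mathcal O(N)$, with constants independent of $\delta$.

\textbf{Almost all tasks remain servable.} Consider a task of stage $t$ with $e_{i,d_t}=1$. By (a), on each side $j$ there is a unique $0\le b<q^{R-t}$ for which adding $b\mathbf v_{d_t}$ leads to an ES of profile $x_j$. Assign the task to these ESs, which do not fail.

Fix a tuple and a receiving ES. A task of this tuple sent there is determined by $b$ and $n$. There are $q^{R-t}$ choices of $b$, and \eqref{eq:offset} leaves at most $q^t$ choices of $n$. The ES thus receives at most $W$ tasks per tuple, and at most $\mu W$ in total. Consequently, $\OPT\ge(1-2\delta)N$ with probability $1-o(1)$.

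\textbf{Few ordinary tasks can be served.} Call an assigned task of stage $t$ \emph{ordinary} if each of its ESs arises from the corresponding home by adding some $b\mathbf v_d$ to block $z_t$, with $0\le b<W$ and $d\ne d_t$. This definition does not involve the bits.

Call an ES safe if each of its blocks $z_r$ is $d_r$-safe. Unsafe ESs serve $\mathcal O(\delta)N$ tasks in total. By (b), an ordinary task assigned to safe ESs uses the same profiles as its homes. It therefore satisfies
\[
1\le\Bigl(1-\sum_jp(x_j[\zeta])\Bigr)^++\text{total price of its ESs}.
\]
Sum this over such tasks in a valid schedule. The first terms total at most $W|Z|^R$ times the total deficit. Each surviving ES contributes its price at most $\mu W$ times. By \eqref{eq:gamma}, a valid schedule has at most $(\hat\gamma+\mathcal O(\delta))N$ ordinary tasks.

\textbf{Few other tasks can be recovered.} A validly assigned task of stage $t$ that is not ordinary must have $e_{i,d_t}=1$. Fix $t$. Condition on the scheme's randomness and on all input randomness except $d_t$ and the bits of stage $t$. Let $E_d$ be the vector of those bits for direction $d$.

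Let $m$ be the $s$-bit memory after stage $t$. It is a function of $E_1,\ldots,E_\Delta$ and does not depend on $d_t$. When $R=1$, the same is true of a backup computed from the entire input. Since the $E_d$ are independent, their mutual informations with $m$ satisfy $\sum_dI(E_d;m)\le s$.

The later requests and the failure set are functions of $d_t$. Hence the non-ordinary stage-$t$ tasks in the output form a set $J(m,d_t)$. Let $P_d$ be the probability that $|J(m,d)|\ge\delta N$ and $E_d$ equals $1$ throughout $J(m,d)$. If $E_d$ were independent of $m$, this event would have probability at most $(1-\delta)^{\delta N}\le2^{-\delta^2N}$. Data processing for relative entropy gives $I(E_d;m)\ge P_d\delta^2N-1$. Therefore
\[
\frac1\Delta\sum_dP_d\le\frac{s/\Delta+1}{\delta^2N}.
\]
Since $\log N=\Theta(D\log D)$, we have $\Delta=N^{\Omega(1/\log\log N)}$. For small enough $c$, the right side is $o(1)$. By a union bound over the stages, with probability $1-o(1)$ the output is invalid or has at most $R\delta N$ non-ordinary tasks. This completes the proof.
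\end{proof}

\subsection{Lower Bound for Arbitrary Backups}

\begin{theorem}\label{thm:lb}
With forwarding, $(\varphi,g_2(\varphi))$ is hard for all schemes, for every $\varphi\in[0,2]$. Without forwarding, $(\varphi,g_1(\varphi))$ is hard for all schemes, for every $\varphi\ge0$.
\end{theorem}

\begin{proof}
Take $R=1$, $\mu=1$, one kind per side, and integers $0\le h<q$ with $kh\le q$. On side $j$, the words in $[(j-1)h,jh)$ have price $1$ and fail. The other words have price $0$. Form $q-h$ tuples with $t=0$ that use every non-failed profile once.

The failed intervals are disjoint, so every tuple has deficit $1-ka$, where $a=h/q$. Thus $\hat\varphi=ka/(1-a)$ and $\hat\gamma=1-ka=g_k(\hat\varphi)$. Apply Proposition~\ref{prop:lift} and let $a$ tend to $\varphi/(k+\varphi)$.
\end{proof}

\subsection{Lower Bound for One-Scan Backups}

\begin{theorem}\label{thm:scanlb}
With forwarding, $(\varphi,g_{\rm scan}(\varphi))$ is hard for one-scan schemes, for every $\varphi\in[0,1]$.
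\end{theorem}

\begin{proof}
Choose $a\in[\frac1{e+1},\frac12]$ and $\nu\in[0,1]$ such that, with $y=a(1-a)$,
\[
2y\nu=\frac\varphi{1+\varphi},
\]
and either $\nu=1$ or $a=\frac1{e+1}$. This is possible because the right side lies in $[0,\frac12]$. Put $\lambda=\ln\frac{1-a}a\in[0,1]$, so that $\tanh(\lambda/2)=1-2a$. Fix a small $\delta>0$, an integer $H\ge1/\delta$, and $h=\lceil yH\rceil+1$.

\textbf{A process on sets.} Let $q=H^2$, and identify digits with pairs $(i,i')\in[H]^2$. Such a digit acts on a set $A\subseteq[H]$ by inserting $i$ if $i'\in A$, and deleting $i$ otherwise. With uniform digits, this is the Moran process. The action commutes with unions, and the process is symmetric under permutations of $[H]$. The size $|A|$ is a martingale with steps of at most $1$, and is almost surely absorbed at $0$ or $H$.

Start from a uniform set of size $h$. By optional stopping, the size reaches $l\in\{h,\ldots,H\}$ with probability $h/l$. For $U$ uniform on $(0,1)$, the maximum size thus has the law of
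\begin{equation}\label{eq:max}
\min\{H,\lfloor h/U\rfloor\}\ge H\min\{1,y/U\}.
\end{equation}
Choose $T$ so that absorption occurs within $T$ steps with probability at least $1-\delta$. The \emph{peak} of a run is the first largest set among those at steps $0,\ldots,T$. Let $\mathcal D$ be its distribution. Given its size, the peak is uniform.

Couple two peaks $A_1,A_2$ as follows. Couple the sizes by using $U$ and $1-U$ in \eqref{eq:max}. Truncation at $T$ changes them with probability at most $2\delta$. Given the sizes, take a prefix and a suffix of one uniform ordering of $[H]$. Then
\begin{align}
\mathbb E\Bigl[1-\frac{|A_1\cup A_2|}H\Bigr]
&\le\int_0^1\Bigl(1-\frac y{x(1-x)}\Bigr)^+dx+2\delta\notag\\
&=\tanh(\lambda/2)-2y\lambda+2\delta,\label{eq:def}
\end{align}
because the integrand is positive exactly on $(a,1-a)$. The couplings of $\mathcal D$ with itself form a rational polytope. We may therefore take a coupling with rational probabilities that satisfies \eqref{eq:def}.

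\textbf{Profiles.} Let $T'\ge T/\delta$ be an integer, and let $R=T'+T$. On each side, a kind consists of a start time $t_0\in\{0,\ldots,T'-1\}$, an initial set of size $h$, and a copy number. Flag a fraction of the copy numbers that is within $\delta$ of $\nu$. Let $\Pi$ be the number of profiles on one side.

A profile's set at time $t\ge t_0$ results from applying the digits $\omega_{t_0+1},\ldots,\omega_t$ to its initial set. Its price is the size of its set at time $R$, divided by $H$. It fails if it is flagged and has price $1$. On each side, the average price is $h/H=y+\mathcal O(\delta)$, and the failed fraction is $y\nu\pm\mathcal O(\delta)$.

\textbf{Tuples.} The peak of a profile is taken over the times $t_0,\ldots,t_0+T$. Fix $t$ with $T\le t<T'$. Summing over the start times shows that a fraction $\mathcal D(A)/T'$ of the profiles have peak $A$, first attained at time $t$.

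Draw such a $t$ uniformly and draw $(A_1,A_2)$ from the coupling. On each side $j$, draw a uniform profile $x_j$ whose peak is $A_j$, first attained at time $t$. Every profile is drawn with probability at most $T'/((T'-T)\Pi)$. All probabilities are rational. For a suitable $\mu$, this distribution is therefore a multiset of $\mu\Pi(1-T/T')$ tuples $(t;x_1,x_2)$, in which each profile occurs at most $\mu$ times.

In $x_1[\zeta]$ and $x_2[\zeta]$, the sets $A_1,A_2$ evolve after time $t$ under the same uniform digits. Their union follows the process as well, so its size is a martingale. The two prices sum to at least the final size of the union divided by $H$. Hence the tuple's deficit is at most $1-|A_1\cup A_2|/H$.

Obtain $\mathcal T$ by deleting the tuples that contain a failed profile. In units of $\mu\Pi$, the numerator of \eqref{eq:phi} is at most $2y\nu+\mathcal O(\delta)$, and $|\mathcal T|$ is at least
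\[
1-2y\nu-\mathcal O(\delta)=\frac1{1+\varphi}-\mathcal O(\delta).
\]
By \eqref{eq:def}, the numerator of \eqref{eq:gamma} is at most
\[
\tanh(\lambda/2)-2y\lambda+2y(1-\nu)+\mathcal O(\delta).
\]
Since $\nu=1$ or $\lambda=1$, this equals $\tanh(\lambda/2)-2y\nu\lambda+\mathcal O(\delta)$. It follows that $\hat\varphi\le\varphi+\mathcal O(\delta)$ and
\begin{align*}
\hat\gamma&\le(1+\varphi)\tanh(\lambda/2)-\lambda\varphi+\mathcal O(\delta)\\
&\le g_{\rm scan}(\varphi)+\mathcal O(\delta).
\end{align*}
Apply Proposition~\ref{prop:lift} and let $\delta$ tend to zero.
\end{proof}

\section{Numerical Evaluation}

\begin{table}[t]
\caption{Guaranteed Fraction of the Post-Failure Optimum}\label{tab:values}
\centering
\begin{tabular}{lccccc}
\toprule
$\varphi$ & $0$ & $0.25$ & $0.5$ & $1$ & $2$\\
\midrule
One optimal schedule & $1$ & $.750$ & $.500$ & $0$ & $0$\\
No forwarding, $g_1$ & $1$ & $.800$ & $.667$ & $.500$ & $.333$\\
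Forwarding, $g_2$ & $1$ & $.778$ & $.600$ & $.333$ & $0$\\
One scan, light, $g_{\rm scan}$ & $.462$ & $.328$ & $.193$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} lists values of the three curves. Without forwarding, a compact backup recovers a positive fraction for every fixed $\varphi$. With forwarding, the guarantee vanishes at $\varphi=2$, and with one scan it vanishes at $\varphi=1$.

In the forwarding instances of Theorem~\ref{thm:lb}, exactly a fraction $a$ of the ESs fail. Almost every task remains servable, but only about a fraction $1-2a$ can be recovered. For the fault ratios $0.1$, $0.2$, and $0.25$ used in~\cite{gao}, the limits are $80\%$, $60\%$, and $50\%$. Above a fault ratio of $0.45$, no compact backup retains even the factor $\frac1{10}$ that $\mathtt{FastSA}$ obtains from the full input. These are asymptotic worst-case limits for correlated failures, and they are not predictions for the simulations in~\cite{gao}.

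\section{Conclusion}

This paper determined the worst-case utility that a near-linear backup can recover when offloading and processing servers fail. A constant number of precomputed schedules matches the best guarantee of any data structure of that size, up to an arbitrarily small error. For light inputs, we also determined the loss caused by preparing the backup in one scan. The exact trade-offs remain open for a bounded number of hardware types, for link and relay failures, and for one scan with large demands.

\begin{thebibliography}{99}
\bibitem{gao} C. Gao, Y. Gao, M. Yuhas, and A. Easwaran, ``Fault-tolerant offloading framework for real-time applications in mobile edge computing,'' arXiv:2610.26142, 2026.
\bibitem{kmrt} M. Korupolu, A. Meyerson, R. Rajaraman, and B. Tagiku, ``Coupled and $k$-sided placements: Generalizing generalized assignment,'' in \emph{IPCO}, 2014.
\bibitem{af} S. Ahmadian and Z. Friggstad, ``Further approximations for demand matching: Matroid constraints and minor-closed graphs,'' in \emph{ICALP}, 2017, arXiv:1705.10396.
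\bibitem{gkk} A. Goel, M. Kapralov, and S. Khanna, ``On the communication and streaming complexity of maximum bipartite matching,'' in \emph{SODA}, 2012.
\bibitem{ab} S. Assadi and A. Bernstein, ``Towards a unified theory of sparsification for matching problems,'' in \emph{SOSA}, 2019.
\bibitem{dkp} S. Dughmi, Y. H. Kalayci, and N. Patel, ``On sparsification of stochastic packing problems,'' in \emph{ICALP}, 2023.
\bibitem{kap} M. Kapralov, ``Better bounds for matchings in the streaming model,'' in \emph{SODA}, 2013.
\bibitem{ajx1} S. Assadi, M. Jiang, and M. Xiang, ``Semi-streaming matching in a single pass I: A new framework for lower bounds via blueprints,'' arXiv:2607.14644, 2026.
\bibitem{ajx2} S. Assadi, M. Jiang, and M. Xiang, ``Semi-streaming matching in a single pass II: Greedy is optimal,'' arXiv:2607.14656, 2026.
\bibitem{bkk} S. Borst, D. Kashaev, and Z. K. Koh, ``Online matching on 3-uniform hypergraphs,'' arXiv:2402.13227, 2024.
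\bibitem{fln} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, ``Monotonicity testing over general poset domains,'' in \emph{STOC}, 2002.
\bibitem{black} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp.~1--8, 1956.
\bibitem{ps} A. Paz and G. Schwartzman, ``A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model,'' in \emph{SODA}, 2017.
\bibitem{hs} C.-C. Huang and F. Sellier, ``Semi-streaming algorithms for submodular function maximization under $b$-matching, matroid, and matchoid constraints,'' arXiv:2107.13071, 2021.
\bibitem{fkmmp} J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. P\'al, ``Online ad assignment with free disposal,'' in \emph{WINE}, 2009.
\bibitem{tu} T. Tr\"obst and R. Udwani, ``Almost tight bounds for online hypergraph matching,'' arXiv:2402.08775, 2024.
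\end{thebibliography}

\end{document}
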